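# On the least size of simplicial reformulations of quadratic optimization problems: rays, vertices and the box

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quadratic optimization over a polyhedron with $k\ge1$ vertices and $\ell$ extreme rays can be recast as quadratic optimization over a nonnegative orthant with one linear equation, using $k+\ell$ variables. We ask how many variables are needed if the new objective may depend on the old one in any linear way that preserves all optimal values. Each extreme ray needs a variable of its own, but vertices do not. For simple polytopes of fixed dimension $n\ge 2$ with at most $k$ vertices, the worst case is $k^{1/2+o(1)}$. For the box $[0,1]^n$, the least number of variables is $2^{\,n-\Theta(\sqrt n\log n)}$.

**Keywords** — Box-constrained quadratic optimization, copositive optimization, Minkowski–Weyl theorem, size of reformulations, standard quadratic optimization

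**AMS Subject Classification:** 90C20, 90C26, 52B05

## 1 Introduction

Let $P\subseteq\mathbb R^n$ be a nonempty polyhedron that contains no line, and let $\mathcal Q_n$ be the space of polynomials of degree at most two in $z\in\mathbb R^n$. We study the family of quadratic optimization problems

$$\inf\{q(z):z\in P\},\qquad q\in\mathcal Q_n. \tag{QP}$$

Bomze and Yıldırım [4] prove the Frank–Wolfe theorem by passing from (QP) to a *simplicial* problem

$$\inf\{y^\top G\,y: a^\top y=1,\ y\in\mathbb R^N_+\},\qquad a\in\mathbb R^N_+\setminus\{0\}. \tag{SQP}$$

Linear terms of the objective can be absorbed into the symmetric matrix $G$. If $a$ is the all-ones vector, (SQP) is a standard quadratic problem [3].

The simplicial form has a very simple duality theory. Whenever its value is finite, that value is attained, and it is the largest $\sigma$ for which $G-\sigma aa^\top$ is copositive [4, Theorems 3.1 and 3.2]; see also [14]. Burer's compact formulation [6] has several constraints, and its dual may have a gap or fail to be attained [7].

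The passage from (QP) to (SQP) in [4] uses the Minkowski–Weyl theorem, with one variable for each of the $k$ vertices and $\ell$ extreme rays of $P$. As noted in [4, Remark 3], $k+\ell$ may be exponential in $n$. No linear substitution $z=Zy$ can do better, because the columns of $Z$ must generate $P$. However, the duality theory does not require $G$ to arise from a substitution. This suggests the following notion, where $\mathcal S^N$ denotes the symmetric $N\times N$ matrices.

**Definition 1.1.** A *simplicial reformulation of order $N$* of $P$ consists of a vector $a\in\mathbb R^N_+\setminus\{0\}$ and a linear map $\Phi:\mathcal Q_n\to\mathcal S^N$ such that

$$\inf_{z\in P}q(z)=\inf\{y^\top\Phi(q)\,y:a^\top y=1,\ y\in\mathbb R^N_+\}\qquad\text{for all }q\in\mathcal Q_n. \tag{1}$$

The least such $N$ is the *simplicial order* $\operatorname{so}(P)$.

Some restriction on $\Phi$ is necessary, since otherwise the $1\times1$ matrix $[\inf_Pq]$ would serve for every polytope. Linearity is the one that the reformulations in [4, 6] satisfy. It turns the condition "$q\ge0$ on $P$" into a linear copositivity constraint, which remains usable when the coefficients of $q$ are decision variables.

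We have $\operatorname{so}(P)\le k+\ell$. Our question is how far this bound is from the truth.

### 1.1 Contribution; organization of the paper

We prove three results.

- Every simplicial reformulation has at least $\ell$ variables with $a_j=0$. Hence the Minkowski–Weyl reformulation is optimal for every pointed polyhedral cone (Theorem 3.1).
- For fixed $n\ge2$, the largest simplicial order of a simple $n$-polytope with at most $k$ vertices is $k^{1/2+o(1)}$ (Theorem 3.2).
- There are constants $0<c<C$ such that, for all large $n$,
$$2^n\,n^{-C\sqrt n}\ \le\ \operatorname{so}([0,1]^n)\ \le\ 2^n\,n^{-c\sqrt n}.$$
This is the main result (Theorem 4.1).

Thus vertex enumeration for the box can be beaten by a superpolynomial factor, although the base $2$ cannot be lowered.

Section 2 collects structural facts about reformulations. Section 3 treats rays and gives a construction that saves on vertices. Section 4 deals with the box and discusses related work. Two combinatorial tools are deferred to an appendix in Section 5, and Section 6 lists open questions.

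### 1.2 Notation; background on simplicial problems

We write $[1\!:\!n]=\{1,\dots,n\}$, $e_j$ for the unit vectors, $e$ for the all-ones vector, and $\Delta_N=\{y\in\mathbb R^N_+:e^\top y=1\}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The support of $y$ is $\operatorname{supp}(y)$. A vector $y$ is *feasible* if $y\ge 0$ and $a^\top y=1$.

We use two facts from [4].

**(F1)** If the value $p^*$ of (SQP) is finite, then it is attained, and $G-p^*aa^\top$ is copositive [4, Proposition 3.1 and Theorem 3.2].

**(F2)** If $M$ is copositive, $y\ge0$ and $y^\top My=0$, then $(My)_j=0$ for all $j\in\operatorname{supp}(y)$ [4, Corollary 2.1].

A *mean* on $P$ is a linear functional $\mu$ on $\mathcal Q_n$ such that $\mu(1)=1$ and $\mu(q)\ge0$ whenever $q\ge0$ on $P$. Equivalently, $\mu(q)\ge\inf_Pq$ for all $q$. Evaluation $\delta_x$ at a point $x\in P$ is a mean.

We apply functionals entrywise to vectors and matrices of polynomials. For example, a mean satisfies $\mu(z)\in P$, because it preserves every linear inequality valid on $P$. Given $\Phi$, we put

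$$\Lambda_y(q):=y^\top\Phi(q)\,y .$$

## 2 Structural results

We first restate Definition 1.1 in terms of means.

**Lemma 2.1.** *Let $a\in\mathbb R^N_+\setminus\{0\}$ and let $\Phi:\mathcal Q_n\to\mathcal S^N$ be linear. Then $(a,\Phi)$ is a simplicial reformulation of $P$ if and only if*

*(i) $\Lambda_y$ is a mean on $P$ for every feasible $y$, and*

*(ii) for every $x\in P$ there is a feasible $y$ with $\Lambda_y=\delta_x$.*

*Proof.* Conditions (i) and (ii) give the two inequalities in (1). Conversely, (1) implies (i).

To obtain (ii), apply (1) and (F1) to $q_x(z)=\|z-x\|^2$. This gives a feasible $y$ with $\Lambda_y(q_x)=0$. For each $q\in\mathcal Q_n$ and $\varepsilon>0$ there is a constant $C$ with $|q-q(x)|\le\varepsilon+Cq_x$ on $\mathbb R^n$. By (i), $|\Lambda_y(q)-q(x)|\le\varepsilon$. Hence $\Lambda_y=\delta_x$. $\square$

For polytopes, it suffices to consider standard quadratic problems.

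**Corollary 2.1.** *Every polytope $P$ has a simplicial reformulation of order $\operatorname{so}(P)$ with $a=e$.*

*Proof.* Suppose that $a_j=0$ and that $y$ is feasible. The polynomial $t\mapsto\Lambda_{y+te_j}(q)$ lies between $\min_Pq$ and $\max_Pq$ for $t\ge0$, so it is constant. Thus variable $j$ can be deleted. Rescaling the remaining variables gives $a=e$. $\square$

The next lemma describes a reformulation along the edges of $\Delta_N$.

**Lemma 2.2.** *Let $(e,\Phi)$ be a simplicial reformulation of $P$. Define*

$$\mu_i:=\Lambda_{e_i},\qquad D_{ij}(q):=(e_i-e_j)^\top\Phi(q)(e_i-e_j).$$

*Let $x\in P$ and $y\in\Delta_N$ satisfy $\Lambda_y=\delta_x$. Then:*

*(i) $D_{ij}(1)=0$, and $D_{ij}(q)\le2\mu_i(q)+2\mu_j(q)$ whenever $q\ge0$ on $P$;*

*(ii) $\sum_{i,j}y_iy_jD_{ij}=2\sum_iy_i\mu_i-2\delta_x$;*

*(iii) the matrix $D_{ij}\big((z-x)(z-x)^\top\big)$ is positive-semidefinite for all $i,j\in\operatorname{supp}(y)$.*

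*Proof.* Assertion (i) follows from the identity $D_{ij}=2\mu_i+2\mu_j-4\Lambda_{(e_i+e_j)/2}$. Assertion (ii) follows by expanding the left-hand side.

For (iii), let $w\in\mathbb R^n$ and $q(z)=(w^\top(z-x))^2$, so that $\Lambda_y(q)=0$. For small $t>0$, both points $y^\pm=y\pm t(e_i-e_j)$ lie in $\Delta_N$. Therefore

$$0\le\Lambda_{y^+}(q)+\Lambda_{y^-}(q)=2t^2D_{ij}(q).\qquad\square$$

**Remark 1.** Nothing is gained by allowing an affine map $q\mapsto\Phi_0+\Phi(q)$, for instance one with a fixed penalty term. Indeed, suppose that this map satisfies (1), and let $y$ be feasible. Taking $q=0$ gives $y^\top\Phi_0y\ge0$. Replacing $q$ by $tq$ and letting $t\to\infty$ gives $\Lambda_y(q)\ge\inf_Pq$. Hence

$$\inf_Pq\le\inf_y\Lambda_y(q)\le\inf_y\big(y^\top\Phi_0y+\Lambda_y(q)\big)=\inf_Pq,$$

so $\Phi$ alone satisfies (1).

## 3 Implications for rays and vertices

### 3.1 Each extreme ray needs a variable

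**Theorem 3.1.** *Let $P$ be a nonempty polyhedron containing no line, and suppose that its recession cone $K$ has $\ell$ extreme rays. In every simplicial reformulation of $P$, at least $\ell$ entries of $a$ vanish. In particular, $\operatorname{so}(P)=\ell+1$ if $P$ is a pointed polyhedral cone.*

*Proof.* Let $J=\{j:a_j=0\}$. The feasible set is $U+H$, where $U$ is the simplex of feasible points vanishing on $J$, and $H=\{h\ge0:\operatorname{supp}(h)\subseteq J\}$. For feasible $y$, put $f(y):=\Lambda_y(z)\in P$.

Fix $x_0\in P$. For every matrix $\Pi$, expanding $\Lambda_y(\|\Pi(z-f(y))\|^2)\ge0$ gives

$$\|\Pi(f(y)-x_0)\|^2\le y^\top M_\Pi\, y,\qquad M_\Pi:=\Phi\big(\|\Pi(z-x_0)\|^2\big). \tag{2}$$

Let $u\in U$ and $h\in H$. With $\Pi$ the identity, (2) shows that the quadratic polynomial $t\mapsto f(u+th)$ grows at most linearly. Hence

$$f(u+h)=f(u)+T_uh,\qquad (T_uh)_i:=2u^\top\Phi(z_i)h .$$

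Since $f(u+th)\in P$ for all $t\ge0$, we have $T_uh\in K$. Putting $y=u+th$ in (2) and letting $t\to\infty$ gives

$$\|\Pi T_uh\|^2\le h^\top M_\Pi h. \tag{3}$$

Now let $d$ generate an extreme ray of $K$, and let $\Pi$ be the orthogonal projector onto $d^\perp$. By (F1), $M_\Pi$ is copositive. By (F2), its feasible zeros form the union of the polyhedra

$$Y_I=\{y\text{ feasible}:\operatorname{supp}(y)\subseteq I,\ (M_\Pi y)_i=0\text{ for }i\in I\},\qquad I\subseteq[1\!:\!N].$$

By Lemma 2.1(ii), every point $x_0+td$ with $t\ge0$ is the image under $f$ of such a zero. So $f$ is unbounded on some $Y_I$.

This polyhedron is the sum of a polytope and its recession cone, which lies in $H$. Consequently, $T_uh\ne0$ for some $u\in U$ and some recession direction $h$ of $Y_I$. This direction satisfies $h^\top M_\Pi h=0$.

Let $\bar u$ be the barycenter of $U$, and write $\bar u=\theta u+(1-\theta)u'$ with $u'\in U$ and $0<\theta\le1$. As $K$ is pointed,

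$$T_{\bar u}h=\theta T_uh+(1-\theta)T_{u'}h\ne0 .$$

By (3), $T_{\bar u}h$ is therefore a positive multiple of $d$. It is also a nonnegative combination of the vectors $T_{\bar u}e_j\in K$, $j\in J$. By extremality, one of these vectors is a positive multiple of $d$. Since $\bar u$ does not depend on $d$, we get $|J|\ge\ell$.

Finally, $a\ne0$ gives $N\ge\ell+1$. A pointed cone has $k=1$, so the Minkowski–Weyl reformulation attains this bound. $\square$

### 3.2 Vertices can share variables

The matrix $\Phi(q)$ has about $N^2/2$ independent entries. We will store the geometry of $P$ in the off-diagonal entries and make the diagonal constant. Many parts of $P$ can then use the same variable. This works for parts that are small in the following sense.

Let $\mu$ be a mean on a polytope $P$. Call a polytope $R\subseteq P$ *$\mu$-small* if

$$q(v)\le(1+\tau)\,q\big((1-\tau)v+\tau w\big)+\tau\mu(q) \tag{4}$$

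for all $v,w\in R$, all $\tau\in[0,1]$, and all $q\in\mathcal Q_n$ that are nonnegative on $P$. Below, $\widehat q(t,z)=t^2q(z/t)$ denotes the quadratic form that homogenizes $q$.

**Lemma 3.1.** *Let $R=\operatorname{conv}\{v_1,\dots,v_m\}$ be $\mu$-small. There is a linear map $\Psi:\mathcal Q_n\to\mathcal S^{2m}$ such that:*

*(i) all diagonal entries of $\Psi(q)$ equal $\mu(q)$, and $\Psi(1)=ee^\top$;*

*(ii) $\Psi(q)$ is copositive whenever $q\ge0$ on $P$;*

*(iii) for every $x\in R$ there is $y\in\Delta_{2m}$ with $y^\top\Psi(q)y=q(x)$ for all $q$.*

*Proof.* Write $y=(y^+,y^-)$ with $y^\pm\in\mathbb R^m$, and put $\lambda=y^++y^-$ and $h=y^+-y^-$. Define

$$y^\top\Psi(q)y:=\widehat q\Big(\sum_i\lambda_i,\sum_i\lambda_iv_i\Big)+\sum_ih_i^2\big(\mu(q)-q(v_i)\big).$$

A unit vector $y$ has $\lambda=e_i$ and $h=\pm e_i$ for some $i$, so the form takes the value $\mu(q)$ there. For $q=1$, the form equals $(e^\top y)^2$. This proves (i), and taking $y^+=y^-$ proves (iii).

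For (ii), let $y\in\Delta_{2m}$ and $x=\sum_i\lambda_iv_i$. For each $i$, we have $x=\lambda_iv_i+(1-\lambda_i)w$ with some $w\in R$. Applying (4) with $\tau=1-\lambda_i$ gives

$$\mu(q)-q(v_i)\ge\lambda_i\mu(q)-(2-\lambda_i)q(x)\ge-(2-\lambda_i)q(x).$$

Since $h_i^2\le\lambda_i^2$ and $\lambda_i(2-\lambda_i)\le1$, we conclude that

$$y^\top\Psi(q)y\ge q(x)\Big(1-\sum_i\lambda_i^2(2-\lambda_i)\Big)\ge q(x)\Big(1-\sum_i\lambda_i\Big)=0.\qquad\square$$

We now overlay many such matrices, using a set system of Ruzsa–Szemerédi type. Copositivity of the result follows from the support reduction argument of Motzkin and Straus [17].

**Proposition 3.1.** *Let $\mu$ be a mean on a polytope $P=R_0\cup R_1\cup\dots\cup R_T$, where $T\ge1$. Suppose that $R_0$ is the convex hull of $k_0\ge0$ points, and that $R_1,\dots,R_T$ are $\mu$-small polytopes with at most $m$ vertices each. Then, for every integer $d\ge3$,*

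$$\operatorname{so}(P)\le k_0+2^d(2m)^{d+1}(dT)^{d/(2d-2)}. \tag{5}$$

*Proof.* Apply Lemma 5.1 with $r=2m$. It gives a set $W$, of size at most the second term in (5), covered by blocks $W_1,\dots,W_T$ of size $2m$. Let $W_0$ be a disjoint set indexing the $k_0$ points $v_i$ that generate $R_0$.

Define a matrix $\Phi(q)$ indexed by $W_0\cup W$ as follows.

- On $W_0\times W_0$, take the matrix of the form $\widehat q(\sum_iy_i,\sum_iy_iv_i)$.
- On $W_t\times W_t$, for $t\ge1$, take the matrix of Lemma 3.1 for $R_t$, repeating vertices if necessary.
- Set all other entries equal to $\mu(q)$.

These rules are consistent, because two blocks share at most one index and all their diagonal entries equal $\mu(q)$. The map $\Phi$ is linear, and $\Phi(1)=ee^\top$. Condition (ii) of Lemma 2.1 holds with $a=e$, because the sets $R_t$ cover $P$.

It remains to show that $\Phi(q)$ is copositive when $q\ge0$ on $P$. The submatrix on $W_0$ is copositive, and the entries between $W_0$ and $W$ are nonnegative. So it suffices to treat the submatrix on $W$. Among the minimizers of its quadratic form over the standard simplex, choose $y$ with the smallest support.

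Suppose that two distinct indices $i,j\in\operatorname{supp}(y)$ lie in no common block. Then

$$\Phi(q)_{ii}+\Phi(q)_{jj}-2\Phi(q)_{ij}=0,$$

so the form is affine along $y+t(e_i-e_j)$. It has a local minimum at $t=0$ and is therefore constant. Increasing $t$ until coordinate $j$ vanishes gives a minimizer with smaller support, a contradiction.

Thus any two elements of $\operatorname{supp}(y)$ share a block. By Lemma 5.1, the whole support lies in one block. Lemma 3.1(ii) now gives $y^\top\Phi(q)y\ge0$. $\square$

In fixed dimension, this construction has the best possible exponent for simple polytopes. The lower bound below adapts the transcendence degree argument of Fiorini, Rothvoß and Tiwary [11].

**Theorem 3.2.** *Fix $n\ge2$. There are constants $c_n,C_n>0$ such that, for all large $k$, the largest simplicial order of a simple $n$-polytope with at most $k$ vertices lies between*

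$$c_n\sqrt k\qquad\text{and}\qquad\sqrt k\,\exp\big(C_n\sqrt{\log k}\big).$$

*Proof.* The simplicial order is invariant under affine isomorphisms. By John's theorem, we may assume that $P$ contains the unit ball and lies in the ball of radius $n$.

Let $\mu(q)$ be the average of $q$ over the unit ball. If $q\ge0$ on $P$, then $\mu(q)$ is a normalized $L^1$-norm of $q$. All norms on $\mathcal Q_n$ are equivalent, so $q$ has Lipschitz constant at most $\mu(q)/\eta_n$ on $P$, where $\eta_n>0$ depends only on $n$. Hence every polytope in $P$ of diameter at most $\eta_n$ is $\mu$-small.

Each vertex of a simple polytope belongs to $n!$ complete flags of faces. So the barycentric subdivision of $P$ has at most $n!\,k$ full-dimensional simplices. A number of further barycentric subdivisions, depending only on $n$, brings all diameters below $\eta_n$.

Now apply (5) with $k_0=0$, $m=n+1$, $T=O_n(k)$ and $d=3+\lfloor\sqrt{\log k}\rfloor$. The upper bound follows because $d/(2d-2)=1/2+1/(2d-2)$.

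For the lower bound, let $P'$ be a convex polygon with $k'=\lfloor k/2^{n-2}\rfloor$ vertices whose $2k'$ coordinates are algebraically independent over $\mathbb Q$. Let $(e,\Phi)$ be a reformulation of order $N$ of the simple polytope $P'\times[0,1]^{n-2}$. By Lemma 2.1,

$$P'=\{(y^\top\Phi(z_1)y,\ y^\top\Phi(z_2)y):y\in\Delta_N\}.$$

Let $\mathbb F$ be the field generated by the $N(N+1)$ upper triangular entries of these two matrices. By the Tarski–Seidenberg theorem, the vertex coordinates of $P'$ form a finite semialgebraic set defined over $\mathbb F$. They are therefore algebraic over $\mathbb F$. Comparing transcendence degrees gives $2k'\le N(N+1)$. $\square$

## 4 The simplicial order of the box

### 4.1 The theorem and related results in the literature

Standard quadratic optimization has a polynomial-time approximation scheme, with error measured relative to the range of the objective [2]. Max-Cut is a quadratic problem over the box, and it has no such scheme unless $\mathrm P=\mathrm{NP}$ [12]. A simplicial reformulation preserves both the minimum and the maximum. So, unless $\mathrm P=\mathrm{NP}$, none can be computed for the box in polynomial time.

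Unconditional lower bounds are known for linear [10] and semidefinite [15] lifts of the correlation polytope. They do not carry over to completely positive lifts with many constraints, which have polynomial size [6, 9]. There are also small standard quadratic encodings of combinatorial problems, from [17] to the recent framework [16]. These depend on the individual instance and are not required to satisfy (1).

To our knowledge, the least order in Definition 1.1 has not been studied before, and the best previous upper bound for the box is the vertex count $2^n$.

**Theorem 4.1.** *Let $B_n=[0,1]^n$. For every $n\ge2$,*

$$\operatorname{so}(B_n)\ge2^n(n+1)^{-2400\sqrt n}.$$

*Moreover, there is $c>0$ such that, for all sufficiently large $n$,*

$$\operatorname{so}(B_n)\le2^nn^{-c\sqrt n}.$$

*Thus $\operatorname{so}(B_n)=2^{\,n-\Theta(\sqrt n\log n)}$.*

We have not optimized the constants. The two bounds are proved in the next two subsections.

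### 4.2 The lower bound

Each variable determines a point $\mu_i(z)$ of the box. If a corner is far from all these points, then the points near that corner must be produced by pairs of variables. We show that one pair can serve only a set of very small volume.

**Proposition 4.1.** *Let $n\ge2$, and let $(e,\Phi)$ be a simplicial reformulation of $B_n$ of order $N\le2^n$. For every vertex $v$ of $B_n$ there is an index $i$ with $\|\mu_i(z)-v\|_1\le1200\sqrt n$.*

*Proof.* After reflecting coordinates, we may assume that $v=0$. Put

$$\rho:=\min_i\mu_i(e^\top z)=\min_i\|\mu_i(z)\|_1\le n .$$

We may assume that $\rho>0$. Let $b:=\rho/(2n)$ and $\Omega:=[0,b]^n\subseteq B_n$, so that $e^\top x\le\rho/2$ on $\Omega$.

*Step 1: covering $\Omega$.* Define

$$s_{ij}:=\tfrac12\big(\mu_i(e^\top z)+\mu_j(e^\top z)\big)\ge\rho .$$

Call the pair $\{i,j\}$ *active* if $D_{ij}(e^\top z)\ge s_{ij}$. This forces $i\ne j$, so there are at most $N^2/2$ active pairs.

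Let $x\in\Omega$, and choose $y\in\Delta_N$ with $\Lambda_y=\delta_x$. By Lemma 2.2(ii),

$$\sum_{i,j}y_iy_jD_{ij}(e^\top z)=2\sum_iy_i\mu_i(e^\top z)-2e^\top x\ \ge\ \sum_iy_i\mu_i(e^\top z)=\sum_{i,j}y_iy_js_{ij}.$$

Hence $\operatorname{supp}(y)$ contains an active pair. By Lemma 2.2(iii), $\Omega$ is covered by the closed sets

$$\Omega_{ij}:=\big\{x\in\Omega: D_{ij}\big((z-x)(z-x)^\top\big)\text{ is positive-semidefinite}\big\},$$

where $\{i,j\}$ ranges over the active pairs.

*Step 2: the volume of one set.* Fix an active pair with $\Omega_{ij}\ne\emptyset$, and write $D=D_{ij}$ and $s=s_{ij}$. Put $g:=D(z)$ and $S:=D(zz^\top)$. Then $e^\top g\ge s>0$. Since $D(1)=0$, we have

$$S_x:=D\big((z-x)(z-x)^\top\big)=S-gx^\top-xg^\top .$$

Let $x\in\Omega_{ij}$. On $B_n$ we have $\|z-x\|^2\le e^\top z+e^\top x$. So Lemma 2.2(i) gives

$$\operatorname{trace}S_x\le2(\mu_i+\mu_j)\big(\|z-x\|^2\big)\le4s+2\rho\le6s. \tag{6}$$

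As $S_x$ is positive-semidefinite, it follows that $e^\top S_xe\le6sn$.

Put $x_0:=Se/(e^\top g)$. For every $w\perp g$,

$$w^\top S_xw=w^\top Sw,\qquad w^\top S_xe=-(e^\top g)\,w^\top(x-x_0).$$

The Cauchy–Schwarz inequality for $S_x$ therefore yields

$$\big(w^\top(x-x_0)\big)^2\le\frac{6n}{s}\,w^\top Sw\qquad\text{for all }w\perp g. \tag{7}$$

The right-hand side of (7) does not depend on $x$. It is a positive-semidefinite form on $g^\perp$, and by (6) its trace is at most $36n$. Thus the orthogonal projection of $\Omega_{ij}$ onto $g^\perp$ lies in a possibly degenerate ellipsoid whose squared semi-axes sum to at most $36n$.

The unit ball of $\mathbb R^{n-1}$ has volume at most $(2\pi\mathrm e/(n-1))^{(n-1)/2}$, where $\mathrm e$ is Euler's number. By the arithmetic–geometric mean inequality, the ellipsoid has $(n-1)$-dimensional volume at most

$$\Big(\frac{2\pi\mathrm e}{n-1}\cdot\frac{36n}{n-1}\Big)^{(n-1)/2}\le\Big(\frac{50}{\sqrt n}\Big)^{n-1}.$$

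Since $\Omega$ has diameter $b\sqrt n$, we obtain $\operatorname{vol}(\Omega_{ij})\le b\sqrt n\,(50/\sqrt n)^{n-1}$.

*Step 3: comparing volumes.* Steps 1 and 2 give

$$b^n\le\tfrac12\,4^n\,b\sqrt n\Big(\frac{50}{\sqrt n}\Big)^{n-1}=2b\sqrt n\Big(\frac{200}{\sqrt n}\Big)^{n-1}.$$

Since $2\sqrt n\le3^{n-1}$, this implies $b\le600/\sqrt n$. Hence $\rho=2nb\le1200\sqrt n$. $\square$

*Proof of the lower bound in Theorem 4.1.* By Corollary 2.1, there is a reformulation with $a=e$ of order $N=\operatorname{so}(B_n)\le2^n$. Round each point $\mu_i(z)$ to a nearest vertex $v_i$.

If a vertex $v$ differs from $v_i$ in some coordinate, that coordinate contributes at least $1/2$ to $\|\mu_i(z)-v\|_1$. By Proposition 4.1, the Hamming balls of radius $2400\sqrt n$ around $v_1,\dots,v_N$ therefore cover $\{0,1\}^n$. Each of these balls has at most $(n+1)^{2400\sqrt n}$ elements. $\square$

**Remark 2.** The lower bound does not stem from computational hardness. It remains valid if (1) is required only for convex objectives and for the single concave objective $\varphi(z)=\sum_iz_i(1-z_i)$.

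Indeed, this class is invariant under reflections of the box, and the proofs of Lemmas 2.1(ii) and 2.2(iii) need only convex polynomials. Corollary 2.1 survives because every $q$ is a convex polynomial plus a nonnegative multiple of $\varphi$. Finally, (6) needs only the convex polynomial $\|z-x\|^2$ and the identity

$$e^\top z+e^\top x-\|z-x\|^2=\varphi(z)+2x^\top z+\varphi(x).$$

### 4.3 The upper bound

We apply Proposition 3.1. The first step is to show that sets of small constant diameter are $\mu$-small, regardless of the dimension.

**Lemma 4.1.** *There is a mean $\mu$ on $B_n$ such that every polytope $R\subseteq B_n$ of Euclidean diameter at most $1/17$ is $\mu$-small.*

*Proof.* Let $\bar z=e/2$, and let $\xi,\xi'$ be independent and uniform on $\{-1,1\}^n$. Define the means

$$\nu(q):=\mathbb E\,q\big(\bar z+\tfrac14(\xi+\xi')\big),\qquad\mu:=\tfrac12(\nu+\delta_{\bar z}).$$

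Let $q\ge0$ on $B_n$, with quadratic part $z^\top Az$, where $A\in\mathcal S^n$. We need two estimates.

First, $X=q(\bar z+(\xi+\xi')/4)$ is a nonnegative polynomial of degree at most two in independent random signs. Bonami's inequality [5] states that such a polynomial satisfies $\|X\|_{L^4}\le3\|X\|_{L^2}$. Hölder's inequality gives $\|X\|_{L^2}^3\le\|X\|_{L^1}\|X\|_{L^4}^2$, and hence $\|X\|_{L^2}\le9\nu(q)$. The coefficient of $\xi_i\xi'_j$ in $X$ is $A_{ij}/8$. By Parseval's identity,

$$\|A\|_F\le72\,\nu(q). \tag{8}$$

Second, for $t\ge1$ and $\|u\|_\infty\le1/2$, quadratic interpolation gives

$$q(\bar z+tu)+(t^2-1)\,q(\bar z)=\tfrac{t(t+1)}2\,q(\bar z+u)+\tfrac{t(t-1)}2\,q(\bar z-u)\ge0. \tag{9}$$

Now let $v,w\in R$ and $\tau\in[0,1]$. Put $h=v-w$ and $x=(1-\tau)v+\tau w$, so that $v=x+\tau h$. Expanding $q$ at $x$ gives

$$q(v)=(1+\tau)q(x)+\tau\big[(1+\tau)\,h^\top Ah-q(x-h)\big].$$

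By (8) and $\|h\|\le1/17$, we have $(1+\tau)h^\top Ah\le\frac{144}{289}\nu(q)$. Since $\|x-h-\bar z\|_\infty\le\frac12\cdot\frac{19}{17}$, inequality (9) with $t=19/17$ gives $-q(x-h)\le\frac{72}{289}q(\bar z)$. The bracket is therefore at most $\mu(q)$, which proves (4). $\square$

*Proof of the upper bound in Theorem 4.1.* Let $n$ be large, and put

$$\varepsilon=10^{-4},\qquad\kappa=\lfloor\varepsilon\sqrt n\rfloor,\qquad\gamma=\lfloor n^{1/4}\rfloor,\qquad L=\lceil17\sqrt n\rceil .$$

Call $x\in B_n$ *deep* if

$$\sum_i\min\{x_i,\,1-x_i,\,1/\gamma\}\ge2\kappa,$$

and *shallow* otherwise. Both notions are invariant under reflections and permutations of coordinates. We cover the deep points by $R_0$ and the shallow points by small polytopes.

*Deep points.* We claim that a closed halfspace containing a deep point $x$ contains at least $\gamma^\kappa$ vertices of $B_n$. By symmetry, we may write the halfspace as $\{z:w^\top z\le\theta\}$ with $0\le w_1\le\dots\le w_n$.

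Let $\pi_i=\min\{x_i,1-x_i,1/\gamma\}$. These numbers lie in $[0,1/\gamma]$ and sum to at least $2\kappa$. Hence

$$\theta\ge w^\top x\ge w^\top\pi\ge\frac1\gamma\sum_{i\le2\kappa\gamma}w_i\ge\kappa\,w_{\kappa\gamma}.$$

So the halfspace contains every vertex that has exactly $\kappa$ ones, all among the first $\kappa\gamma$ coordinates. There are $\binom{\kappa\gamma}{\kappa}\ge\gamma^\kappa$ such vertices, which proves the claim.

By Lemma 5.2, some set of

$$k_0\le\big\lceil(n+1)^2\,2^n\gamma^{-\kappa}\big\rceil=2^n\,n^{-(\varepsilon/4+o(1))\sqrt n} \tag{10}$$

vertices meets all these halfspaces. By strict separation, its convex hull $R_0$ contains every deep point.

*Shallow points.* Put $r:=2\kappa(L+\gamma)$ and $m:=\binom{n+r}{r}$. Thus $m$ is the number of vectors in $\mathbb Z^n_+$ with coordinate sum at most $r$. Since $r=(0.0034+o(1))n$, the bound $m\le(\mathrm e(n+r)/r)^r$ gives

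$$m\le2^{n/25}. \tag{11}$$

First let $x\in[0,1/2]^n$ be shallow, and put $I=\{i:x_i>1/\gamma\}$. Then $|I|\le2\kappa\gamma$ and $\sum_{i\notin I}x_i\le2\kappa$. Write $Lx=p+u$ with $p\in\mathbb Z^n_+$ and $u\in[0,1)^n$. Then $e^\top u\le2\kappa L+|I|\le r$, so $x$ lies in

$$R(p):=\tfrac1L\big(p+\{u\in[0,1]^n:e^\top u\le r\}\big).$$

This polytope is contained in $B_n$, because $p_i\le L/2$. Its vertices correspond to the $0/1$ vectors with at most $r$ ones, so there are at most $m$ of them. Its diameter is at most $\sqrt n/L\le1/17$, so it is $\mu$-small by Lemma 4.1.

We now count the vectors $p$ that occur. The part of $p$ supported on $I$ has at most $2\kappa\gamma$ nonzero entries, each at most $L$. This leaves at most $(nL+1)^{2\kappa\gamma}=2^{o(n)}$ possibilities. The remaining part has coordinate sum at most $r$, which leaves at most $m$ possibilities.

Taking all $2^n$ reflections, we cover the shallow points of $B_n$ by

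$$T\le2^{n+o(n)}m\le2^{(26/25+o(1))n}$$

$\mu$-small polytopes, each with at most $m$ vertices.

*Conclusion.* Apply Proposition 3.1 with $d=3$. By (11),

$$\operatorname{so}(B_n)\le k_0+8(2m)^4(3T)^{3/4}\le k_0+2^{(0.94+o(1))n}.$$

The last term is negligible compared with the bound (10). The assertion therefore holds for every $0<c<\varepsilon/4$. $\square$

**Remark 3.** Homogenization changes the answer. By Theorem 3.1, the cone $\{(t,z):0\le z\le te\}$ over the box has simplicial order exactly $2^n+1$. This exceeds $\operatorname{so}(B_n)$ by a factor $n^{\Theta(\sqrt n)}$.

## 5 Appendix: two combinatorial tools

Neither lemma in this section is new. We include proofs because we need the explicit dependence on the parameters.

The first is the construction of Ruzsa and Szemerédi [18], based on Behrend's spheres [1]. For blocks with more than three points, see also [8].

**Lemma 5.1.** *Let $r\ge2$, $d\ge3$ and $T\ge1$ be integers. There is a set $W$ with*

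$$|W|\le2^dr^{d+1}(dT)^{d/(2d-2)}$$

*that is covered by $T$ blocks of size $r$ with the following properties:*

*(i) two different blocks share at most one point;*

*(ii) if any two points of a subset of $W$ share a block, then the subset lies in one block.*

*Proof.* Let $M=\lceil(dT)^{1/(2d-2)}\rceil$. The squared norm takes at most $dM^2$ values on $[1\!:\!M]^d$. So some set $\Sigma\subseteq[1\!:\!M]^d$ of at least $M^{d-2}/d$ vectors has constant norm.

For $u\in[1\!:\!M]^d$ and $b\in\Sigma$, form the block

$$\{(i,u+ib):i=0,\dots,r-1\}\subseteq\{0,\dots,r-1\}\times[1\!:\!rM]^d .$$

There are at least $M^{2d-2}/d\ge T$ such blocks. Keep $T$ of them, and let $W$ be their union. Then $|W|\le r(rM)^d$, which gives the size bound. Two points of a block determine $u$ and $b$, so (i) holds.

Suppose that three distinct points pairwise share blocks. Their first coordinates are distinct, say $i<j<l$. The directions $b,b',b''$ of the three blocks then satisfy

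$$(j-i)\,b+(l-j)\,b'=(l-i)\,b''.$$

These directions have the same norm, so strict convexity gives $b=b'=b''$. Blocks that have the same direction and a common point coincide. Hence the three points lie in one block.

For a subset as in (ii) with at least two points, it follows that the unique block through two of its points contains all the others. Singletons lie in a block by the definition of $W$. $\square$

The second lemma is the finite form of the $\varepsilon$-net argument of Haussler and Welzl [13].

**Lemma 5.2.** *For every $t\ge1$, some set of at most $\lceil(n+1)^22^n/t\rceil$ vertices of $B_n$ meets every closed halfspace that contains at least $t$ vertices.*

*Proof.* Halfspaces in $\mathbb R^n$ have VC-dimension $n+1$. By Sauer's lemma [19], the number of subsets of $\{0,1\}^n$ that they cut out is at most

$$\sum_{i\le n+1}\binom{2^n}{i}\le2^{(n+1)^2}.$$

Draw the stated number of vertices independently and uniformly. A given subset of size at least $t$ is missed with probability at most $\exp(-(n+1)^2)$. By the union bound, some outcome misses none of the relevant subsets. $\square$

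## 6 Conclusion and outlook

The Minkowski–Weyl reformulation of [4] spends one variable on each vertex and each extreme ray. Among reformulations that are linear in the objective, the variables spent on rays are all necessary. Those spent on vertices can be shared, but in high dimension the gain may be limited. For simple polytopes of fixed dimension, the worst-case order drops to roughly the square root of the number of vertices. For the box, the gain is a factor $n^{\Theta(\sqrt n)}$.

Three questions remain open.

1. Does $\big(n-\log_2\operatorname{so}(B_n)\big)/(\sqrt n\log n)$ converge?
2. What is the least $n$ with $\operatorname{so}(B_n)<2^n$?
3. Can the factor $\exp(C_n\sqrt{\log k})$ in Theorem 3.2 be removed? It comes entirely from Lemma 5.1.
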